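\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{prb}{Problem}[section]

\begin{document}

\title{A Short Proof of the Maximum Loss Theorem in Minimax Decentralized Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"ul and Zoubir determined how much a minimax detection network can lose by using majority voting in place of a fusion center. A short proof of their theorem is given. Its main step is to multiply $K$ copies of one pointwise inequality, taken at the least favorable prior of a single sensor. This treats all decision and fusion rules at once, and it needs neither the geometry of operating characteristics nor a comparison of fusion thresholds. The bound is shown to be sharp, its asymptotic behavior is derived, and it is extended to unquantized observations and unequal sensors.
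\end{abstract}

\begin{IEEEkeywords}
Distributed Detection, Data Fusion, Minimax Test, Least Favorable Prior, Majority Voting
\end{IEEEkeywords}

\section{Introduction}
A detector often has to be designed before it is known how likely each hypothesis is. The minimax approach makes the false alarm and miss probabilities equal, so that the risk no longer depends on the prior \cite{Levy}. When several sensors take part, their decisions must also be combined \cite{Tsi}. A decentralized detection network without a fusion center (DDN-WoF) follows the majority, whereas a network with a fusion center (DDN-WF) can optimize the fusion rule together with the local tests.

G\"ul and Zoubir \cite[Theorem V.3]{GZ} found the largest possible gap between the two networks in terms of the minimax error probability $\theta$ of one sensor. They identified the extremal fusion rules and showed that the gap can approach $1/2$ in large networks. The wider subject is treated in \cite{book}, and other losses in decentralized detection were later studied in \cite{Gul25}.

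The proof in \cite{GZ}, which is the only one known to the present author, is geometric. Convexity of the receiver operating characteristic (ROC) confines the local error probabilities to a butterfly shaped region. Each fusion threshold defines an implicit curve, which is shown to be monotone and to have a mirror symmetry. The optimization is then moved to the boundary of the region, where the thresholds are compared through a fixed point equation involving binomial sums. The central limit theorem gives the asymptotics.

In this paper, the region, the curves and the comparison are replaced by the single inequality \eqref{key}. The tools are classical. The inequality is an instance of the supermultiplicativity of the overlap $\int\min\{f,g\}$ of two nonnegative functions; see \cite[Remark 3.7]{NBHWX}, where a quantum version is also given and is applied to AND and OR rules. The contribution here is the observation that, at the least favorable prior, it yields exactly the bound of \cite{GZ}. The extremal operating point is taken from \cite{GZ}. For the asymptotics, the Bhattacharyya bound is combined with a special case of a lower bound of Kontorovich and Avital \cite{KA}; see also \cite[Sections 2.3 and 2.5]{Kon}. Everything that is used from these works is proven below.

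Section~\ref{sec2} fixes the model. Section~\ref{sec3} contains the theorem, its proof and two extensions, and Section~\ref{sec4} concludes. Two short calculations are placed in the appendices.

\section{Problem Definition}\label{sec2}
An odd number $K$ of sensors test
\[
\mathcal H_0:Y_i\sim P_0\qquad\text{against}\qquad \mathcal H_1:Y_i\sim P_1,
\]
where $P_0,P_1$ have densities $p_0,p_1$ with respect to a $\sigma$-finite measure $\mu$. A likelihood ratio test (LRT) with parameter $\lambda\in[0,1]$ decides $1$ where $(1-\lambda)p_1>\lambda p_0$ and $0$ where $(1-\lambda)p_1<\lambda p_0$. The false alarm and miss probabilities are written $P_F,P_M$ for a sensor and $P_{F_0},P_{M_0}$ for the network.

\subsection{Assumptions}
The model is that of \cite{GZ}.
\begin{assumption}\label{a1}
Under each hypothesis, $Y_1,\dots,Y_K$ are independent and have the same distribution.
\end{assumption}
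\begin{assumption}\label{a2}
All sensors apply the same LRT.
\end{assumption}
\begin{assumption}\label{a3}
The likelihood ratio $p_1(Y_i)/p_0(Y_i)$ has no atoms under either hypothesis.
\end{assumption}
For $0<\theta<1/2$, let $\mathcal P(\theta)$ be the class of pairs $(P_0,P_1)$ that satisfy Assumption~\ref{a3} and admit an LRT with $P_F=P_M=\theta$. Put $\hat\theta=\theta/(1-\theta)$. Let $l_1^*$ be the line segment
\[
P_M=\hat\theta(1-P_F),\qquad 0\le P_F\le\theta,
\]
and let $l_2^*$ be its reflection in the line $P_M=P_F$.

\subsection{Minimax networks}
A design will be called \emph{equalized} if $P_{F_0}=P_{M_0}$, and the common value $e$ is its error probability. As in \cite{GZ}, a minimax network minimizes $e$ over its equalized designs. The costs are symmetric and normalized by $C_{01}-C_{00}=1$, so differences in risk are differences in $e$.

\subsubsection{DDN-WoF}
Majority voting gives $P_{F_0}=M_K(P_F)$ and $P_{M_0}=M_K(P_M)$, where
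\[
M_K(x)=\sum_{i>K/2}\binom Ki x^i(1-x)^{K-i}=1-B(\lfloor K/2\rfloor;K,x)
\]
and $B$ is the binomial distribution function. The function $M_K$ is strictly increasing, being the distribution function of the median of $K$ independent uniform variables. Equalization therefore means $P_F=P_M$. As $P_F$ and $P_M$ move in opposite directions with $\lambda$, their common value can only be $\theta$. Thus $e=M_K(\theta)$ for every pair in $\mathcal P(\theta)$.

\subsubsection{DDN-WF}
The fusion center decides $1$ when more than $k$ sensors do. Both $k\in\{0,\dots,K-1\}$ and the local LRT may be chosen. The threshold $k=0$ is the OR rule, for which
\begin{equation}\label{or}
P_{F_0}=1-(1-P_F)^K,\qquad P_{M_0}=P_M^K,
\end{equation}
and $k=K-1$ is the AND rule.

\subsection{Objective}
\begin{prb}
Find the maximum loss
\[
L^K(\theta)=M_K(\theta)-\inf e,
\]
where the infimum is over all pairs in $\mathcal P(\theta)$ and all equalized DDN-WF designs, and describe its behavior for large $K$.
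\end{prb}

\section{The Maximum Loss due to the Absence of a Fusion Center}\label{sec3}
The answer is expressed through
\[
E_K(\theta)=\frac{\theta^K}{\theta^K+(1-\theta)^K}=\frac{\hat\theta^K}{1+\hat\theta^K}.
\]
To see where this value comes from, put $s=(1+\hat\theta^K)^{-1/K}$. Since $1+\hat\theta^K\le(1+\hat\theta)^K$, we have $1-\theta\le s<1$, so the point $(P_F,P_M)=(1-s,\hat\theta s)$ lies on $l_1^*$. At this point the two probabilities in \eqref{or} are
\begin{equation}\label{point}
1-s^K=(\hat\theta s)^K=E_K(\theta).
\end{equation}

\subsection{Derivation of the Maximum Loss}
Two auxiliary facts are recorded first. One says that the point just found can be approached within $\mathcal P(\theta)$. The other is the known estimate for majority voting mentioned in the introduction, which is needed only for the limit $K\to\infty$.

\begin{prop}\label{p1}
There is a sequence of pairs in $\mathcal P(\theta)$, with equalized designs using $k=0$, along which $e\to E_K(\theta)$ and $(P_F,P_M)\to(1-s,\hat\theta s)$.
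\end{prop}

\begin{prop}\label{p2}
With $\rho=\rho(\theta)=2\sqrt{\theta(1-\theta)}$,
\[
\tfrac12\,\rho^K\,\hat\theta^{\sqrt K/2}\le M_K(\theta)\le\tfrac12\,\rho^K.
\]
\end{prop}

Appendices~\ref{appA} and~\ref{appB} verify these statements.

\begin{thm}[G\"ul and Zoubir]\label{main}
Let $0<\theta<1/2$. Over all pairs in $\mathcal P(\theta)$ and all equalized DDN-WF designs, $\inf e=E_K(\theta)$. This value is given by $k=0$ at the point $(1-s,\hat\theta s)\in l_1^*$, and by $k=K-1$ at the point $(\hat\theta s,1-s)\in l_2^*$. Consequently,
\begin{equation}\label{loss}
L^K(\theta)=\frac1{1+\hat\theta^K}-B(\lfloor K/2\rfloor;K,\theta).
\end{equation}
For large odd $K$ the function $L^K$ has a maximizer in $(0,1/2)$, and any choice of maximizers $\theta_K$ satisfies
\begin{equation}\label{limit}
\lim_{K\to\infty}\theta_K=\lim_{K\to\infty}L^K(\theta_K)=\frac12.
\end{equation}
\end{thm}

\begin{proof}
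Let $\lambda$ be the parameter of an LRT with $P_F=P_M=\theta$, and put $m=\min\{\lambda p_0,(1-\lambda)p_1\}$. The function $m$ equals $\lambda p_0$ where this test decides $1$, and $(1-\lambda)p_1$ where it decides $0$. Hence
\[
\int m\,\mathrm d\mu=\lambda\theta+(1-\lambda)\theta=\theta.
\]
Integrating $m\le\lambda p_0$ and $m\le(1-\lambda)p_1$ now gives $\theta\le\lambda\le1-\theta$.

Take any design, and let $\delta(y_1,\dots,y_K)\in[0,1]$ be the probability that its final decision is $1$, given the observations. Then
\begin{align}
&\lambda^KP_{F_0}+(1-\lambda)^KP_{M_0}\nonumber\\
&\quad=\int\Big[\delta\prod_{i}\lambda p_0(y_i)+(1-\delta)\prod_{i}(1-\lambda)p_1(y_i)\Big]\mathrm d\mu^K\nonumber\\
&\quad\ge\int\prod_{i}m(y_i)\,\mathrm d\mu^K=\theta^K.\label{key}
\end{align}
The convex function $\lambda^K+(1-\lambda)^K$ is largest at the endpoints of $[\theta,1-\theta]$. Therefore
\begin{equation}\label{lower}
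\max\{P_{F_0},P_{M_0}\}\ge\frac{\theta^K}{\lambda^K+(1-\lambda)^K}\ge E_K(\theta).
\end{equation}
Together with \eqref{point} and Proposition~\ref{p1}, this proves $\inf e=E_K(\theta)$, the assertion for $k=0$, and \eqref{loss}. Exchanging the hypotheses and complementing all decisions turns OR into AND and exchanges $P_F$ with $P_M$. This gives the assertion for $k=K-1$.

It remains to prove \eqref{limit}. Since $L^K=M_K-E_K$ and $0\le E_K\le\hat\theta^K$, Proposition~\ref{p2} yields
\begin{equation}\label{squeeze}
\tfrac12\,\rho^K\hat\theta^{\sqrt K/2}-\hat\theta^K\le L^K(\theta)\le\tfrac12\,\rho\le\tfrac12.
\end{equation}
At $\theta=(1-K^{-3/4})/2$ we have $\rho^2=1-K^{-3/2}$ and $\log\hat\theta\sim-2K^{-3/4}$. Thus $\rho^K\to1$, $\hat\theta^{\sqrt K/2}\to1$ and $\hat\theta^K\to0$, so $\sup_\theta L^K(\theta)\to1/2$. The function $M_K-E_K$ is continuous on $[0,1/2]$ and vanishes at both ends, so for large $K$ it has an interior maximizer $\theta_K$. By \eqref{squeeze}, $\rho(\theta_K)\ge2L^K(\theta_K)\to1$, which forces $\theta_K\to1/2$.
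\end{proof}

The following remarks are not needed for the proof. They explain in what sense the optimum is attained.

\begin{rem}
For $K\ge3$, no pair in $\mathcal P(\theta)$ attains the infimum. Indeed, $\lambda=\theta$ would give $m=\lambda p_0$ almost everywhere. The LRT could then decide $0$ only on ties, and Assumption~\ref{a3} would force $P_F=1$. The case $\lambda=1-\theta$ is symmetric. By strict convexity, the last inequality in \eqref{lower} is strict.
\end{rem}

\begin{rem}\label{r2}
The minimum in \cite{GZ} is computed over the closed butterfly region, which consists of the triangle with vertices $(\theta,\theta)$, $(0,\hat\theta)$, $(0,1)$ and its reflection. This version of the theorem follows as well, because \eqref{lower} uses neither Assumption~\ref{a2} nor Assumption~\ref{a3}.

Let $P_0$ be uniform on $[0,1]$ and $P_1$ uniform on $[0,1/\hat\theta]$. The tests $\mathbf 1\{y>t\}$ with $t=1-\theta$, $1$, $1/\hat\theta$ realize the three vertices, and the first is an LRT with $\lambda=\theta$. Independent randomization at the sensors realizes the whole triangle. Hence \eqref{lower} holds on it, and \eqref{point} gives equality.

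Moreover, $k=0$ is the only optimal threshold on this triangle. For $k\ge1$, with positive probability under $\mathcal H_1$, we have $Y_1>1$ while all other sensors decide $0$. The network then misses although $m(Y_1)=0$, so \eqref{key} is strict. By symmetry, only $k=K-1$ is optimal on the reflected triangle.
\end{rem}

\subsection{Generalizations}
\subsubsection{Arbitrary Decision and Fusion Rules}
No property of $\delta$ was used in \eqref{key}. The maximum loss \eqref{loss} is therefore unchanged if the sensors of the DDN-WF apply different rules, exchange messages, or transmit their observations without quantization. This includes the extension to non-identical decisions that is discussed in \cite[Section V-B]{GZ} for $k=0$ and large $K$.

\subsubsection{Sensors of Unequal Quality}
Let the observations be independent, and let the pair of distributions at sensor $i$ belong to $\mathcal P(\theta_i)$. With one parameter $\lambda_i\in[\theta_i,1-\theta_i]$ per sensor, \eqref{key} becomes
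\[
P_{F_0}\prod_i\lambda_i+P_{M_0}\prod_i(1-\lambda_i)\ge\prod_i\theta_i.
\]
As a polynomial in $u_i=\lambda_i-1/2$, the sum $\prod_i\lambda_i+\prod_i(1-\lambda_i)$ has nonnegative coefficients. It is thus largest at $u_i=1/2-\theta_i$, and
\[
\max\{P_{F_0},P_{M_0}\}\ge\frac{\prod_i\hat\theta_i}{1+\prod_i\hat\theta_i}.
\]
Assumption~\ref{a3} is again not used. Equality holds for the uniform pairs of Remark~\ref{r2}, the OR rule, and cutoffs $t_i\in[0,1]$ with $\prod_it_i=(1+\prod_i\hat\theta_i)^{-1}$.

\section{Conclusions}\label{sec4}
The maximum loss theorem of G\"ul and Zoubir has been derived from two facts. At the least favorable prior, the weighted densities of one sensor overlap in mass $\theta$. For $K$ independent sensors, their products overlap in mass at least $\theta^K$. Since the argument does not depend on how the observations are processed, even a fully centralized test cannot gain more over majority voting than the OR and AND rules do in the extremal case.

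\appendices
\section{Proof of Proposition~\ref{p1}}\label{appA}
\begin{proof}
Let $n$ be so large that $q_n=(1-\theta)^{n-1}<\hat\theta$. On $[0,1]$, let $P_0$ be uniform and let $P_1$ have the distribution function
\[
G_n(y)=c_ny+(1-c_n)y^n,\qquad c_n=\frac{\hat\theta-q_n}{1-q_n}\in(0,1).
\]
The likelihood ratio $G_n'$ is strictly increasing. Hence Assumption~\ref{a3} holds, and $\mathbf 1\{y>t\}$ is an LRT with $(P_F,P_M)=(1-t,G_n(t))$. The choice of $c_n$ gives $G_n(1-\theta)=\theta$, so the pair belongs to $\mathcal P(\theta)$.

For $k=0$, as $t$ runs through $[0,1]$, the probability $P_{F_0}=1-t^K$ falls continuously from $1$ to $0$, while $P_{M_0}=G_n(t)^K$ rises continuously from $0$ to $1$. They therefore meet at a value $e_n$, which lies between $1-s^K$ and $G_n(s)^K$. Since $G_n(s)\to\hat\theta s$, \eqref{point} gives $e_n\to E_K(\theta)$. By \eqref{or}, the local operating point is $(1-(1-e_n)^{1/K},e_n^{1/K})$, and this tends to $(1-s,\hat\theta s)$.
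\end{proof}

\section{Proof of Proposition~\ref{p2}}\label{appB}
\begin{proof}
Let $X$ be binomial with parameters $K$ and $1/2$. The identity $\theta^i(1-\theta)^{K-i}=2^{-K}\rho^K\hat\theta^{\,i-K/2}$ and the symmetry of $X$ about the non-integer $K/2$ give
\[
M_K(\theta)=\tfrac12\,\rho^K\,\mathbb E\big[\hat\theta^{\,|X-K/2|}\big].
\]
The expectation is at most $1$ because $\hat\theta<1$. By Jensen's inequality it is at least $\hat\theta^{\,\mathbb E|X-K/2|}$, and $\mathbb E|X-K/2|\le\sqrt{\operatorname{Var}X}=\sqrt K/2$.
\end{proof}

\end{document}
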